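# LOCALIZATION ON THE SPHERE AND DEPTH SEPARATION FOR ENSEMBLES OF RELU NETWORKS OF GIVEN WIDTH

Claude

*Autonomous unpublished manuscript*

We show that one hidden layer of a ReLU network can be worth exponentially many networks run in parallel. For every $L$, for $d$ large and $w\geq d^{O(L)}$, we construct a network with $L+1$ hidden layers and width $w$ that cannot be approximated in $L_2(\mathbf S^{d-1}\times\mathbf S^{d-1})$ by a linear combination of $w^{d/8}$ networks with $L$ hidden layers and width $w^{1+1/(4L)}$. The weights are arbitrary, but the bound on the width of each network is essential to the proof. We use a localization result for piecewise affine maps to reduce to the rank argument by which de la Salle [10] removed the hypothesis on the weights from Daniely's theorem [3].

## 1. Daniely's theorem for ensembles

Let $d\geq5$. We equip $X=\mathbf S^{d-1}\times\mathbf S^{d-1}\subset\mathbf R^{2d}$ with its uniform probability measure and write $\|\cdot\|$ for the norm of $L_2(X)$.

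A *network with $L$ hidden layers and width $w$* is a map $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0$ on $\mathbf R^{2d}$. Here the $A_l$ are affine, the intermediate spaces have dimension at most $w$, and $\sigma$ applies $t\mapsto t_+=\max(t,0)$ to each of their coordinates, called *neurons*. In [3] this would be called depth $L+1$. An *ensemble of size $r$* is a linear combination of $r$ real-valued networks, its *members*. No bound is ever imposed on the affine maps or on the coefficients.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $L\geq1$, $d\geq CL$ and $w\geq d^{CL}$ be integers. There is a $w^L$-Lipschitz network $H\colon\mathbf R^{2d}\to[-1,1]$ with $L+1$ hidden layers and width $w$ such that $\|H\|\leq 2^{-1/2}+5/d$ and*

$$\|H-G\|\geq 2^{-1/2}-5/d$$

*for every ensemble $G$ of size at most $w^{d/8}$ whose members have $L$ hidden layers and width at most $w^{1+1/(4L)}$.*

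So such an ensemble does essentially no better than the zero function. Behind this lies a form of Daniely's theorem in which each neuron is replaced by a whole network.

A *subdivision of complexity $k\geq 1$* is a finite partition of $\mathbf R^{2d}$ into relatively open convex polyhedra, the *cells*, with two properties:

- every nonempty face of the closure of a cell is the closure of a cell;
- for every $t$, an affine subspace of dimension $t$ meets at most $k^t$ cells.

A *unit of complexity $k$ with $s$ outputs* is a function $g\circ N$, where $N\colon\mathbf R^{2d}\to\mathbf R^s$ is continuous and affine on each cell of such a subdivision, and $g\colon\mathbf R^s\to\mathbf R$ is any locally bounded Borel function. If $N$ is a network with $L$ hidden layers and width $w$, one can take $k=(2w+1)^L$ (Lemma 2.1). The neurons of a depth 2 network are the case $k=s=1$.

**Theorem 1.2.** *Let $\omega>0$ and $F(x,y)=\cos(\omega\langle x,y\rangle)$.*

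*(a) If $\omega\geq dk^2$ and $G$ is a sum of $r$ units of complexity $k$ with $s$ outputs, then*

$$\|F-G\|^2\geq\|F\|^2-\frac rR,\qquad\text{where}\quad R=\frac{1}{\omega\,(10^4d)^{d}}\left(\frac{\omega}{dk^2}\right)^{\frac{d-s-4}{3}}.\tag{1}$$

*Moreover $\|F\|^2\geq\frac12-2^{-d/2}$.*

*(b) If $L\geq1$, $w\geq8d$ and $\varepsilon>0$, then $F$ is almost everywhere within $\varepsilon$ of a sum of*

$$\left\lceil\sqrt{2d\omega/\varepsilon}\,(2d/w)^L\right\rceil^d$$

*units $g\circ N$, where each $N$ is a network with $L$ hidden layers, width $w$ and two outputs.*

There is also a consequence for members of arbitrary depth.

**Corollary 1.3.** *For $d$ large, $F(x,y)=\cos(d^{10}\langle x,y\rangle)$ is within $1/d$ on $X$ of a single network with $O(d\log d)$ neurons. If $G$ is an ensemble of size at most $d^{d/3}$ whose members have any depth and at most $\frac13d\log_2d$ neurons each, then $\|F-G\|^2\geq\|F\|^2-d^{-d/4}$.*

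Some comments will help to situate these results.

- Fix $L$ and $s$, let $w$ be polynomial in $d$, and take $\omega=d^7(2w+1)^{2L}$. Then $R=d^{(1-o(1))d}$. So the bound $2^{\Omega(d\log d)}$ of [3, 10] on the number of neurons becomes, at a higher polynomial frequency, a bound on the number of deep networks.

- The two parts of Theorem 1.2 locate a transition at $\omega\approx w^{2L}$. Let $d\geq 7$, put $\kappa=\omega/w^{2L}$, and ask for $L_2$ error $\frac12$ with the units of (b). One unit suffices if $\kappa\leq d^{-O(L)}$. If $\kappa\geq d^{O(L)}$, the least number of units lies between $\omega^{-1}(d^{-O(L)}\kappa)^{(d-6)/3}$ and $(d^{O(L)}\kappa)^{d/2}$. We have not closed the gap between $\frac13$ and $\frac12$.

- The exponential bounds of [3, 4, 10, 16] concern sums of single neurons. For deeper members one can count affine pieces along a line, as Telgarsky does [11]. An ensemble of size $r$ and complexity $k$ may have about $rk$ pieces, so this only gives bounds on $r$ that are polynomial in the frequency. Counting regions in full dimension [6] does no better, because superposing $r$ subdivisions can multiply their number by about $r^{2d}$. We know of no published superpolynomial bound for ensembles of deep members wider than the dimension, with arbitrary coefficients, when the target has polynomial size and Lipschitz constant on a domain of polynomial radius. For a single network of arbitrary depth, nearly linear size bounds for such targets were proved in [12].

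- Theorem 1.1 is not a superpolynomial separation between ordinary networks of adjacent depths, since the members have bounded width. Safran [9] proved such a separation, for a measure on small cubes and with an exponentially large product of radius and Lipschitz constant. For regular densities and shallower depth at least 4, it would settle open problems on threshold circuits [13]. In Theorem 1.1 the measure is uniform, and for fixed $L$ all parameters of $H$ can be polynomial in $d$.

The natural idea is to restrict $G$ to a cube so small that its members are affine there. But a given member fails to be affine with a probability that is only polynomially small, so exponentially many members can fail on every cube. The next result describes what these look like. Its proof occupies Section 2. For $\delta>0$ and $z\in X$, put $Q_z=z+[-2\delta,2\delta]^{2d}$.

**Proposition 1.4.** *Let $\psi$ be a unit of complexity $k$ with $s$ outputs. There are locally bounded Borel functions $\psi_\Phi$, indexed by the cells $\Phi$, such that*

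- *$\psi_\Phi$ is a function of at most $s+\operatorname{codim}\Phi$ linear forms;*
- *on every closed cube $Q$, outside the cells of positive codimension,*
$$\psi=\sum_{\Phi\,:\,\overline\Phi\cap Q\neq\emptyset}\psi_\Phi.$$

*Moreover, if $0<\delta\leq1/k$ and $z$ is uniform in $X$, the expected number of cells of codimension $t$ whose closure meets $Q_z$ is at most*

$$(7000d)^d\,\delta^{-2}\,(k\delta)^t.\tag{2}$$

This plays the role of a switching lemma [5]. It matters that we count cells and not neurons: any number of nearly equal hyperplanes can cross $Q_z$ together with probability of order $\delta$. The exponential decay in (2) will pay for the growth of the rank of $\psi_\Phi$ with its codimension.

### 1.1. Background on spherical analysis

We use three facts, for which we refer to [10]. Let $m\geq3$.

- A kernel $\Psi\in L_2(\mathbf S^{m-1}\times\mathbf S^{m-1})$ defines an operator $T_\Psi f(u)=\int\Psi(u,v)f(v)dv$, and $\Psi\mapsto T_\Psi$ is an isometry into the Hilbert–Schmidt operators.
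- $L_2(\mathbf S^{m-1})$ is the orthogonal sum of the finite-dimensional spaces of spherical harmonics. The corresponding projections $P_n$ commute with the action of $\mathrm O(m)$.
- If $\Psi$ is a function of $\langle u,v\rangle$, then $T_\Psi=\sum_n\alpha_nP_n$ for some scalars $\alpha_n$.

We also need the Fourier transform of the uniform measure on $\mathbf S^{p-1}$, $p\geq2$. At a point of norm $\xi>0$ it equals $\gamma_p(\xi)=\Gamma(p/2)(2/\xi)^{p/2-1}J_{p/2-1}(\xi)$. Since $|J_\nu(\xi)|\leq1$ for $\nu\geq0$ [8, 10.14.1],

$$|\gamma_p(\xi)|\leq\Gamma(p/2)(2/\xi)^{p/2-1}.\tag{3}$$

Finally, $(\log\Gamma)'\leq\log$ gives

$$\Gamma(y+h)\leq(y+h)^h\,\Gamma(y)\qquad(y>0,\ h\geq0).\tag{4}$$

The following lemma is de la Salle's argument, with several linear forms in place of one. A related dimension count is used for attention heads in [1].

**Lemma 1.5.** *Let $0<\theta\leq1$ and $\lambda\geq m/\theta$. Let $\Psi=\sum_j\Psi_j$ be a finite sum of bounded Borel functions on $\mathbf S^{m-1}\times\mathbf S^{m-1}$, where $\Psi_j(u,v)$ depends on $u$ only through at most $t_j$ linear forms. Then*

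$$\left|\iint\Psi(u,v)e^{-i\lambda\langle u,v\rangle}\,du\,dv\right|^2\leq\|\Psi\|_{L_2}^2\sum_j\theta^{m-2-t_j}.$$

*Proof.* As $\theta\leq1$, we may assume that the forms span a space $E_j$ of dimension exactly $t_j$. Let $\Pi_j$ be the orthogonal projection obtained by averaging over $\mathrm O(E_j^\perp)$. It commutes with each $P_n$, and $\Pi_jT_{\Psi_j}=T_{\Psi_j}$.

Put $V_n=\sum_j\operatorname{Im}(P_n\Pi_j)$ and let $\Pi$ be the orthogonal projection on $\oplus_nV_n$. Then $\Pi T_\Psi=T_\Psi$. If $T=\sum_n\alpha_nP_n$ is the operator with kernel $e^{i\lambda\langle u,v\rangle}$, the left-hand side is therefore at most $\|\Psi\|^2_{L_2}\|\Pi T\|_{HS}^2$, and

$$\|\Pi T\|_{HS}^2=\sum_n|\alpha_n|^2\dim V_n\leq\sum_j\sum_n|\alpha_n|^2\operatorname{rank}(P_n\Pi_j)=\sum_j\|\Pi_jT\|_{HS}^2.$$

Fix $j$ and write $t=t_j$, $p=m-t$. It remains to show that $\|\Pi_jT\|_{HS}^2\leq\theta^{p-2}$. This is clear if $p\leq2$, because $\|T\|_{HS}=1$.

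If $p>2$, let $u'',v''$ be the components of $u,v$ in $E_j^\perp$. The kernel of $\Pi_jT$ has modulus $|\gamma_p(\lambda|u''||v''|)|$. The variable $|u''|^2$ has law $\mathrm{Beta}(p/2,t/2)$, or equals $1$ if $t=0$. In both cases

$$\int|u''|^{2-p}du=\frac{\Gamma(m/2)}{\Gamma(p/2)\Gamma(1+t/2)}.$$

By (3) and (4),

$$\|\Pi_jT\|_{HS}^2\leq\Big(\frac2\lambda\Big)^{p-2}\frac{\Gamma(m/2)^2}{\Gamma(1+t/2)^2}\leq\Big(\frac m\lambda\Big)^{p-2}\leq\theta^{p-2}.\qquad\square$$

### 1.2. Proof of the lower bound in Theorem 1.2

With Theorem 1.1 in mind, we allow phases that are only locally like $\omega\langle x,y\rangle$.

**Lemma 1.6.** *Let $G$, $\omega$ and $R$ be as in Theorem 1.2(a), and set*

$$\theta=(dk^2/\omega)^{1/3}\leq1,\qquad\delta=\theta/k.$$

*Let $\Theta\colon\mathbf R^{2d}\to\mathbf R$ be continuous. Assume that for every $z\in X$ outside a Borel set of measure $\beta$, there is $U\in\mathrm O(d)$ such that $\Theta(x,y)-\omega\langle Ux,y\rangle$ is affine on $Q_z$. Then*

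$$\left|\int_XGe^{-i\Theta}\right|\leq\left(\sqrt{r/R}+\sqrt\beta\right)\|G\|.$$

*Proof.* Take $z=(a,b)$ uniform in $X$. Given $z$, take $u,v$ independent and uniform in the unit spheres of $a^\perp$ and $b^\perp$, and put

$$x=\sqrt{1-\delta^2}\,a+\delta u,\qquad y=\sqrt{1-\delta^2}\,b+\delta v.$$

By rotation invariance $(x,y)$ is uniform in $X$. It lies in $Q_z$, because $|x-a|$ and $|y-b|$ are at most $\delta^2+\delta$. Write $\mathbf E_z$ for the expectation given $z$.

Let $z$ be outside the exceptional set and put $\lambda=\omega\delta^2=d/\theta$. Then $\Theta(x,y)-\lambda\langle Uu,v\rangle$ is affine in $(u,v)$. Let $\rho$ be the reflection exchanging $Ua$ and $b$, or the identity if they are equal. The map $\rho U$ is an isometry from $a^\perp$ onto $b^\perp$, and $U-\rho U$ has rank at most one. Hence

$$\Theta(x,y)=\lambda\langle\rho Uu,v\rangle+\eta(u,v),$$

where $\eta$ is real and depends on $u$ only through two linear forms.

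Apply Proposition 1.4 on $Q_z$ to each of the $r$ units. The cells of positive codimension have measure zero in $X$, so for almost every $z$ the decompositions hold for almost every $(u,v)$. Let $n_t(z)$ be the total number, over all units, of cells of codimension $t$ whose closure meets $Q_z$. Each of them contributes to $Ge^{-i\eta}$ a term depending on $u$ through at most $t+s+2$ linear forms. Lemma 1.5, with $m=d-1$ and variables $(\rho Uu,v)$, gives

$$|\mathbf E_zGe^{-i\Theta}|^2\leq\Sigma(z)\,\mathbf E_zG^2,\qquad\Sigma(z)=\sum_{t=0}^{2d}n_t(z)\,\theta^{d-s-5-t}.$$

We have $k\delta=\theta$ and $\delta^{-2}=\omega\theta/d$. So (2) yields

$$\mathbf E\,\Sigma\leq r(2d+1)(7000d)^d\,\frac{\omega\theta}{d}\,\theta^{d-s-5}\leq r\omega(10^4d)^d\theta^{d-s-4}=\frac rR.$$

On the exceptional set we use $|\mathbf E_zGe^{-i\Theta}|^2\leq\mathbf E_zG^2$. Integrating in $z$ and applying the Cauchy–Schwarz inequality on each of the two sets proves the lemma. □

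For real $G$, expanding the square shows that

$$\left|\int_XGe^{-i\Theta}\right|\leq c\|G\|\quad\Longrightarrow\quad\|\cos\Theta-G\|^2\geq\|\cos\Theta\|^2-c^2.\tag{5}$$

Taking $\Theta=\omega\langle x,y\rangle$ and $\beta=0$ gives (1). Also $\|F\|^2=\frac12+\frac12\gamma_d(2\omega)$, and $|\gamma_d(2\omega)|\leq(d/2\omega)^{d/2-1}\leq2^{1-d/2}$ by (3) and (4). This proves Theorem 1.2(a).

### 1.3. Proof of Theorem 1.1

Let $\tau(t)=\operatorname{dist}(t,2\mathbf Z)$. For an integer $W\geq1$ we have $\tau(W\tau(t))=\tau(Wt)$. On $[0,1]$, the function $\tau(Wt)$ is a linear combination of the $W$ neurons $(t-j/W)_+$, $0\leq j<W$. So $l$ layers of width $W$ compute $\tau(W^lt)$ on $[0,1]$. This is the folding construction of [6, 11].

All estimates below hold once $C$ is large enough. Put

$$W=\lfloor w/4d\rfloor,\qquad K=W^{L-1},\qquad\Lambda=w/d^2,$$

$$\varphi(t)=\tau\big(K(t+1)/2\big),\qquad\Theta(x,y)=\Lambda\sum_{i=1}^d\varphi(x_i)\varphi(y_i).$$

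*Step 1. The network $H$.* The first $L-1$ hidden layers, of width $2dW$, compute $\xi_i=\varphi(x_i)$ and $\zeta_i=\varphi(y_i)$ on $[-1,1]^{2d}$.

Next write $\xi_i\zeta_i=(\frac{\xi_i+\zeta_i}2)^2-(\frac{\xi_i-\zeta_i}2)^2$. Each argument lies in an interval of length one, on which we replace the square by its piecewise affine interpolant with $W$ equal pieces. This takes one layer of width $2dW$ and gives $\sum_i\xi_i\zeta_i$ up to $d/(4W^2)$.

The last hidden layer, of width $w$, computes the interpolant of $\cos(\Lambda t)$ on $[0,d]$ with $w-1$ equal pieces, extended by constants. The resulting network $H$ takes values in $[-1,1]$ and has Lipschitz constant at most $\Lambda K\sqrt{2d}\leq w^L$. On $X$,

$$|H-\cos\Theta|\leq\frac{\Lambda d}{w-1}+\frac{\Lambda d}{4W^2}\leq\frac3d.\tag{6}$$

*Step 2. The parameters.* Put $w'=w^{1+1/(4L)}$. Splitting a member of $G$ according to the neurons of its last hidden layer writes it as a sum of at most $w'$ units with one output, each built on a network with $L-1$ hidden layers. So $G$ is a sum of $r\leq w^{d/8+2}$ units of complexity $k=(3w')^{L-1}$, and

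$$1\leq k/K\leq(24d)^Lw^{1/4}.$$

On a cube where no coordinate meets the progression $-1+\frac2K\mathbf Z$, the function $\Theta$ differs from $\omega\langle Ux,y\rangle$ by an affine function, where $U$ is diagonal with entries $\pm1$ and $\omega=\Lambda K^2/4$. In the notation of Lemma 1.6,

$$\theta^3=\frac{4d^3}{w}\Big(\frac kK\Big)^2\leq4d^3(24d)^{2L}w^{-1/2},\qquad\text{so}\qquad\theta\leq\frac{w^{-1/7}}{10^4d}.$$

Since $\omega\leq w^{2L}$ and $(10^4d)^5\leq w$,

$$r/R=r\omega(10^4d)^d\theta^{d-5}\leq w^{2L+4-d/56}\leq w^{-1}.$$

A point $z$ is exceptional only if one of its coordinates is within $2\delta$ of the progression. Each coordinate has a unimodal density bounded by $\sqrt d$, so the sum of this density over any progression of step $2/K$ is at most $K/2+2\sqrt d$. Therefore

$$\beta\leq2d\cdot4\delta\,(K/2+2\sqrt d)\leq20d^{3/2}\theta\leq w^{-1/8}.$$

*Step 3. Conclusion.* Lemma 1.6 gives $|\int_XGe^{-i\Theta}|\leq\|G\|/d$. The estimates of Step 2 remain valid with $2\Theta$ and $2\omega$ in place of $\Theta$ and $\omega$. Applied to $G=1$, they give $\big|\|\cos\Theta\|^2-\frac12\big|\leq\frac1{2d}$.

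By (5), $\|\cos\Theta-G\|^2\geq\frac12-\frac1d$. Both inequalities of the theorem now follow from (6). □

**Remark 1.7.** For this $H$, the size $w^{d/8}$ is optimal up to the constant in the exponent. Indeed $\cos\Theta$ is a $w$-Lipschitz function of $(\xi,\zeta)\in[0,1]^{2d}$. A Fejér mean of its even periodic extension approximates it within $1/d$ by $w^{O(d)}$ plane waves with bounded coefficients. Each wave can be interpolated to the required accuracy with $w^{O(d)}$ neurons. Composing each neuron with the $L-1$ folding layers gives an ensemble of size $w^{O(d)}$ whose members have $L$ hidden layers and width $w$.

### 1.4. Proof of the upper bound in Theorem 1.2 and of Corollary 1.3

We use Yarotsky's approximation of the square [14], in base $W=\lfloor w/d\rfloor-3\geq w/2d$. Let $q_l$ be the interpolant of $t^2$ on $[0,1]$ with $W^l$ equal pieces. On each piece, $q_l(t)-t^2=W^{-2l}\tau(W^lt)(1-\tau(W^lt))$. It follows that

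$$0\leq q_L(t)-t^2\leq\tfrac14W^{-2L},\qquad q_{l+1}(t)=q_l(t)-W^{-2l}(q_0-q_1)\big(\tau(W^lt)\big).$$

Cut $[-2,2]^d$ into $M^d$ cubes of side $h=4/M$. For the cube with lower corner $c$, put $t_i=(x_i+y_i-c_i)/h$. On $X$,

$$\langle x,y\rangle=\tfrac12|x+y|^2-1=\tfrac{h^2}2\sum_it_i^2+\ell(x,y)$$

with $\ell$ affine. We build a network with two outputs. The second is

$$N_2=\sum_i\big((-t_i)_++(t_i-1)_+\big),$$

which vanishes exactly when $x+y$ is in the cube. There, the first is $N_1=\frac{h^2}2\sum_iq_L(t_i)+\ell$.

On the cube, layer $l+1$ contains the $dW$ neurons $(\tau(W^lt_i)-j/W)_+$. Both $\tau(W^{l+1}t_i)$ and $q_{l+1}(t_i)-q_l(t_i)$ are linear combinations of these. Two more neurons carry the running sum, and at most $2d$ compute or carry $N_2$. The width is at most $dW+2d+2\leq w$.

Let $g(p,q)=\cos(\omega p)1_{\{q=0\}}$. The sum of the $M^d$ units $g(N_1,N_2)$ is almost everywhere within $2d\omega/(M^2W^{2L})$ of $F$. This proves Theorem 1.2(b).

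For the first assertion of Corollary 1.3, take $\omega=d^{10}$, $w=8d$, $M=1$ and $L=O(\log d)$ so that $\omega|N_1-\langle x,y\rangle|\leq1/(2d)$ on $X$. We have $\cos(\omega N_1)=\cos(\pi\tau(\omega N_1/\pi))$. The function $\tau$ is computed on the relevant range by $O(\log d)$ folding layers of width two, and the cosine within $1/(2d)$ by $O(d)$ neurons.

For the second assertion, consider a member with $S\leq\frac13d\log_2d$ neurons. Splitting according to the set of active neurons writes it, almost everywhere, as a sum of at most $2^S$ functions $1_P\cdot\ell$. Here $\ell$ is affine and $P=\{\ell_1\geq0,\dots,\ell_S\geq0\}$ with the $\ell_i$ affine. Each of these is a function of the two outputs $\ell$ and $\sum_i(-\ell_i)_+$ of a network with one hidden layer and width $S+2$.

So for large $d$, $G$ is almost everywhere a sum of at most $d^{2d/3}$ units of complexity $d^{3/2}$ with two outputs. For these parameters $R=10^{-4d}d^{d-22}$, and (1) concludes. □

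## 2. Background on polyhedra

It remains to bound the complexity of a network and to prove Proposition 1.4. Throughout this section $D=2d$.

### 2.1. Generalities

The first lemma is standard.

**Lemma 2.1.** *A network with $L$ hidden layers and width $w$ is affine on each cell of a subdivision of complexity $(2w+1)^L$.*

*Proof.* Attach to each point the vector $e$ of signs, in $\{-,0,+\}$, of the inputs of all neurons. The cells are the nonempty level sets of this map.

Given $e$, replace the activation of each neuron $\nu$ by the identity if $e_\nu=+$, and by zero otherwise. The input of $\nu$ becomes an affine function $\ell_\nu$. Call a real vector *compatible* with $e$ if each entry is zero or has the sign prescribed by $e$. By induction on the layers, the true inputs at a point are compatible with $e$ if and only if the values of the $\ell_\nu$ are, and in that case they coincide.

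So the cell of $e$ is the relatively open polyhedron $\{\operatorname{sign}\ell_\nu=e_\nu\ \forall\nu\}$, and the network is affine on it. The relative interior of a face of its closure is obtained by changing some of these inequalities into equalities, so it is again a cell.

Let $a(w,t)$ be the largest number of sign vectors of $w$ affine functions on $\mathbf R^t$. A new hyperplane splits only the cells that it meets, each into at most three parts. Hence $a(w,t)\leq a(w-1,t)+2a(w-1,t-1)$. With $a(0,t)=a(w,0)=1$, this gives $a(w,t)\leq(2w+1)^t$. Once the signs in the previous layers are fixed, the inputs of a layer are affine. So a $t$-dimensional affine subspace meets at most $a(w,t)^L$ cells. □

We next use the *Euler characteristic* [2, §I.7]. It is a linear form $\chi$ on the span of the indicator functions of compact convex sets, which equals $1$ on the indicator of each nonempty one. We write $\chi(A)$ for $\chi(1_A)$.

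**Lemma 2.2.** *Let $Y$ be compact and convex. Let $\ell_1,\dots,\ell_n$ be affine functions that are all $\leq0$ at some point of $Y$. Then $\chi(Y\cap\{\ell_1>0,\dots,\ell_n>0\})$ equals $1$ if $n=0$, and $0$ if $n\geq1$.*

*Proof.* We use induction on $n$, the case $n=0$ being clear. If the set is empty there is nothing to prove. Otherwise, move along a segment from the given point to a point of the set, and stop at the first point $x$ where some $\ell_i$ vanishes, say $\ell_n$.

All the $\ell_i$ are $\leq0$ at $x$, and $x$ belongs to both $Y\cap\{\ell_n\geq0\}$ and $Y\cap\{\ell_n=0\}$. The induction hypothesis applies to these two sets, with $\ell_1,\dots,\ell_{n-1}$, and gives the same value for both. The quantity to be computed is the difference of these values. □

The next identity is a local form of the inclusion–exclusion formula for polyhedra of Naiman and Wynn [7].

**Lemma 2.3.** *Let $P=\{\ell_1\geq0,\dots,\ell_n\geq0\}$ with the $\ell_i$ affine. For $I\subset\{1,\dots,n\}$ put $P_I=P\cap\{\ell_i=0\ \forall i\in I\}$. If $Q$ is compact and convex, then on $Q$*

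$$1_P=\sum_{I\,:\,P_I\cap Q\neq\emptyset}(-1)^{|I|}\prod_{i\in I}1_{\{\ell_i<0\}}.$$

*Proof.* Let $x\in Q$, $V=\{i:\ell_i(x)<0\}$ and $Y=Q\cap\{\ell_i\geq0\ \forall i\notin V\}$. Then $x\in Y$, and the right-hand side at $x$ equals

$$\sum_{I\subset V}(-1)^{|I|}\chi(P_I\cap Q)=\chi\big(Y\cap\{\ell_i>0\ \forall i\in V\}\big).$$

By Lemma 2.2 this is $1$ if $V=\emptyset$, that is if $x\in P$, and $0$ otherwise. □

### 2.2. Proof of Proposition 1.4

*Step 1. The decomposition.* Write $\psi=g\circ N$. Let $P$ run over the closures of the $D$-dimensional cells. For each $P$, fix defining inequalities $\ell_{P,i}\geq0$, and let $N_P$ be the affine map equal to $N$ on $P$. Outside the cells of positive codimension, $\psi=\sum_P1_P\cdot g\circ N_P$.

Each nonempty $P_I$ is a face of $P$, hence the closure of a unique cell. Define

$$\psi_\Phi=\sum_{(P,I)\,:\,P_I=\overline\Phi}(-1)^{|I|}\,(g\circ N_P)\prod_{i\in I}1_{\{\ell_{P,i}<0\}}.$$

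Lemma 2.3 gives the decomposition of $\psi$ on every closed cube.

Let $E$ be the space of vectors parallel to $\Phi$ that are killed by the linear part of $N|_\Phi$. Its codimension is at most $s+\operatorname{codim}\Phi$. In each term of $\psi_\Phi$, the functions $\ell_{P,i}$ with $i\in I$ vanish on $\Phi$, and $N_P=N$ on $\Phi$. So each term is invariant under translation by $E$. Thus $\psi_\Phi$ is a function of at most $s+\operatorname{codim}\Phi$ linear forms.

*Step 2. Counting in a grid.* The argument is of the kind used for Vitushkin's entropy estimates, see [15]. Take a grid of mesh $\delta\leq1/k\leq1$ parallel to the axes, and keep the closed cubes that meet $(-4,4)^D$. Call *$j$-flat* the affine hull of a $j$-dimensional face of one of these cubes. There are at most $\binom Dj(11/\delta)^{D-j}$ such flats. After a generic translation of the grid, no $j$-flat meets a cell of codimension greater than $j$.

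We count the pairs $(\Phi,B)$ where $\Phi$ is a cell of codimension $t$ and $B$ is a cube of the grid that meets $\Phi$. For such a pair, choose a closed face $f$ of $B$ that meets $\Phi$ and has minimal dimension $j$. Let $A$ be its affine hull. By genericity, $j\geq t$.

The convex set $\Phi\cap A$ meets $f$ but not its relative boundary, so it lies in the relative interior of $f$. Hence $(A,\Phi)$ determines $f$. The face $f$ belongs to at most $2^{D-j}$ cubes, and each $j$-flat meets at most $k^j$ cells. Since $k\delta\leq1$, the number of pairs is at most

$$\sum_{j\geq t}\binom Dj\Big(\frac{22}\delta\Big)^{D-j}k^j\leq23^D\delta^{-D}(k\delta)^t.\tag{7}$$

*Step 3. Back to the sphere.* Suppose that $\overline\Phi$ meets $Q_z$. Then $\Phi$ meets $z+(-3\delta,3\delta)^D\subset(-4,4)^D$. So there is a pair $(\Phi,B)$ as in Step 2 such that $z$ lies in the cube of side $7\delta$ concentric with $B$.

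Surface area is monotone for the inclusion of convex bodies. Hence the part of $\mathbf S^{d-1}$ inside a cube of side $7\delta$ has area at most $2d(7\delta)^{d-1}$. The whole sphere has area at least $2d(2/\sqrt d)^{d-1}$, that of an inscribed cube. So $z$ lies in a given axis-parallel cube of side $7\delta$ with probability at most

$$\big(\tfrac72\delta\sqrt d\big)^{2d-2}\leq(13d)^d\delta^{D-2}.$$

Multiplying by (7) and using $13\cdot23^2\leq7000$ gives (2). □

## References

[1] Noah Amsel, Gilad Yehudai and Joan Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

[2] Alexander Barvinok. *A course in convexity*, volume 54 of *Graduate Studies in Mathematics*. American Mathematical Society, 2002.

[3] Amit Daniely. Depth separation for neural networks. In *Conference on Learning Theory*, 2017.

[4] Ronen Eldan and Ohad Shamir. The power of depth for feedforward neural networks. In *Conference on Learning Theory*, 2016.

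[5] Johan Håstad. Almost optimal lower bounds for small depth circuits. In *Symposium on Theory of Computing*, 1986.

[6] Guido Montúfar, Razvan Pascanu, Kyunghyun Cho and Yoshua Bengio. On the number of linear regions of deep neural networks. In *Advances in Neural Information Processing Systems*, 2014.

[7] Daniel Q. Naiman and Henry P. Wynn. Abstract tubes, improved inclusion-exclusion identities and inequalities and importance sampling. *Annals of Statistics*, 25, 1997.

[8] *NIST Digital Library of Mathematical Functions*, Chapter 10.

[9] Itay Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[10] Mikael de la Salle. Harmonic analysis on the sphere and depth separation for neural networks. Note, October 2019.

[11] Matus Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.

[12] Gal Vardi, Daniel Reichman, Toniann Pitassi and Ohad Shamir. Size and depth separation in approximating benign functions with neural networks. In *Conference on Learning Theory*, 2021.

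[13] Gal Vardi and Ohad Shamir. Neural networks with small weights and depth-separation barriers. arXiv:2006.00625, 2020.

[14] Dmitry Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[15] Yosef Yomdin and Georges Comte. *Tame geometry with application in smooth analysis*, volume 1834 of *Lecture Notes in Mathematics*. Springer, 2004.

[16] Zetong Zhu and Jiankang Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.
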